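\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\B}{\mathcal B}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\lb}{\underline v}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[Regularized SDDP with nonvanishing penalties]{Regularized Stochastic Dual Dynamic Programming with nonvanishing penalties: sharp convergence conditions and optimal dimension-free complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guigues, Lejeune, and Tekaya proved that the regularized Stochastic Dual Dynamic Programming method SDDP-REG converges on convex multistage stochastic programs when its penalties tend to zero. They asked for a regularization with provably better complexity than SDDP. Under their assumptions, we first determine exactly which penalties make the lower bounds converge to the optimal value. With the last trial point as prox-center and nondecreasing penalties $\lambda_k$, the condition is $\liminf_k\lambda_k/\log k=0$. For deterministic problems it is $\sum_k1/\lambda_k=\infty$. We then give prox-centers and penalties with which SDDP-REG computes a lower bound and a feasible policy with expected gap $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, for every number $T$ of stages and independently of the dimension. With $M\ge2$ realizations per stage and nonexpansive constraints, the count is $O(M^{T-2}\varepsilon^{-2})$. In the worst case, no choice of trial points improves it by more than a constant factor, and SDDP admits no dimension-free bound.
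\end{abstract}

\maketitle

Stochastic Dual Dynamic Programming (SDDP) \cite{PP} solves a multistage stochastic program by building cuts for its recourse functions at trial points computed along sampled scenarios. To stabilize these points, Asamov and Powell \cite{AP} added to the forward subproblems a quadratic penalty around the previous trial point; a level variant is studied in \cite{AOS}. Guigues, Lejeune, and Tekaya \cite{GLT} extended the quadratic scheme to convex nonlinear problems and arbitrary prox-centers, under the name SDDP-REG. Their main theorem states that, if the penalties tend to zero, then almost surely the lower bounds converge to the optimal value and the accumulation points of the policies are optimal. It gives no rate.

Complexity bounds came later, and they are of two kinds. Those obtained by covering the state space \cite{Lan,ZS,FL,Lec} are exponential in the state dimension $n$. For random sampling, the most recent one, by Lecl\`ere \cite{Lec}, is $O(T(T/\varepsilon)^{n+1})$ for accuracy $\varepsilon$ and $T$ stages. Dimension-free bounds were first obtained by Barros, Guigues, Liang, and Monteiro \cite{BGLM} for deterministic problems. Up to a logarithm, they are $(C/\varepsilon)^{2^{T-1}-1}$ under strong convexity and $(C/\varepsilon^4)^{2^{T-1}-1}$ without it. The stochastic case is left open there. Barros and Guigues \cite{BG} treat it under strong convexity, with a bound exponential in $(C/\varepsilon)^{2^{T-1}-1}$. This leaves three questions.
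\begin{itemize}
\item[a)] Must the penalties vanish, and if not, how fast may they grow?
\item[b)] Does some regularization have provably better complexity than SDDP? This is asked in the conclusion of \cite{GLT}.
\item[c)] What is the best dimension-free complexity that a choice of trial points can achieve?
\end{itemize}
We answer them as follows.
\begin{itemize}
\item[a)] \textbf{Sharp conditions on the penalties.} Theorem \ref{thm:conv} gives necessary and sufficient conditions for both prox-centers tested in \cite{GLT}. With the last trial point, the lower bounds converge for constant penalties, and even for $\lambda_k=o(\log k)$, but not in general for $\lambda_k=c\log k$. In the deterministic case the condition is $\sum_k1/\lambda_k=\infty$. With the average of the trial points, it is $\liminf_k\lambda_k=0$.

\item[b)] \textbf{A regularization with dimension-free rate $\varepsilon^{-2}$.} We attach prox-centers to the visited nodes and correct them with multipliers that the two passes already provide. The backward pass is unchanged. Theorem \ref{thm:rate} and Corollary \ref{cor:rate} show that $O(\varepsilon^{-2})$ iterations suffice for every $T$, without strong convexity. For the deterministic problems of \cite{BGLM}, the count is $O(T^5\varepsilon^{-2})$.

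\item[c)] \textbf{Lower bounds.} With $M$ realizations per stage, every choice of trial points may need $\Omega(M^{T-2}\varepsilon^{-2})$ iterations (Proposition \ref{prop:lb}). For $M\ge2$ this matches b) up to an absolute constant. SDDP may need a number of iterations that grows with $n$, even for fixed $T$ and $\varepsilon$ (Proposition \ref{prop:sddp}).
\end{itemize}

Several ingredients are borrowed. Lemma \ref{lem:gap} is a form of the gap identity of \cite{EMGM,Lec}. Node-dependent incumbents appear in \cite{SZ} and are discussed in \cite{GLT}. Our correction is an optimistic gradient step \cite{RS} in which the cuts supply the prediction. First-order and splitting methods on scenario trees are known \cite{BLGIM,ZJ}, but they do not build cuts. What is new in b) is that the ordinary backward pass reaches the rate $\varepsilon^{-2}$.

Section \ref{sec:setting} describes the problem and SDDP-REG. Sections \ref{sec:conv}, \ref{sec:rate}, and \ref{sec:lb} treat a), b), and c). The longest part of the proof of Theorem \ref{thm:conv} is in the Appendix.

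\medskip
\noindent Notation:
\par - Norms are Euclidean, $\mathbb B$ is the unit ball, and $\cX^r=\cX+r\mathbb B$.
\par - $\Pi_{\cX}$ is the projection onto $\cX$, and $\mathbf e_i$ is the $i$-th coordinate vector.
\par - $\xi_{[t]}=(\xi_1,\ldots,\xi_t)$; its realizations are the nodes of stage $t$.
\par - An \emph{interval} is a finite set $I$ of consecutive integers $k\ge2$, and $|I|$ is its cardinality.

\section{Regularized stochastic dual dynamic programming}\label{sec:setting}

\subsection{Problem formulation and assumptions}

Let $T\ge2$ and let $x_0$ be given. A policy is a sequence $x=(x_1,\ldots,x_T)$ in which $x_t$ is a function of $\xi_{[t]}$. We minimize
\[
\J(x)=\E\sum_{t=1}^Tf_t(x_{t-1},x_t,\xi_t)\quad\text{subject to}\quad x_t\in X_t(x_{t-1},\xi_t),
\]
where $X_t(z,\xi_t)=\{x\in\cX_t: g_t(z,x,\xi_t)\le0,\ A_tx+B_tz=b_t\}$ and $(A_t,B_t,b_t)$ is part of $\xi_t$. The optimal value is $v^*$. With $\cX_0=\{x_0\}$, we assume:
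\begin{itemize}
\item[(H1)] The $\xi_t$ are independent and $\xi_1$ is deterministic. Each $\xi_t$ has at most $M$ values $\xi_{tj}$, with probabilities $p_{tj}>0$.
\item[(H2)] The sets $\cX_t\subset\R^{n_t}$ are nonempty, convex, and compact. The functions $f_t(\cdot,\cdot,\xi_{tj})$ and the components of $g_t(\cdot,\cdot,\xi_{tj})$ are proper, convex, and lower semicontinuous. For some $r>0$ and all $z\in\cX_{t-1}^{3r}$, the function $f_t(z,\cdot,\xi_{tj})$ is finite on $\cX_t$ and $X_t(z,\xi_{tj})\ne\emptyset$.
\item[(H3)] The scenarios $\xi^1,\xi^2,\ldots$ sampled by the algorithm are independent copies of $\xi_{[T]}$.
\end{itemize}
These are the assumptions of \cite{GLT}, without a relative interior condition that we do not need. They are in force throughout.

Set $\varphi_{tj}(z,x)=f_t(z,x,\xi_{tj})$ if $z\in\cX_{t-1}^{3r}$ and $x\in X_t(z,\xi_{tj})$, and $\varphi_{tj}(z,x)=+\infty$ otherwise. This function is convex and lower semicontinuous with bounded domain. After adding constants to the costs, we may therefore assume $\varphi_{tj}\ge0$. Define
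\[
\B_{tj}h(z)=\min_{x\in\cX_t}\{\varphi_{tj}(z,x)+h(x)\},\qquad \B_th=\sum_jp_{tj}\B_{tj}h.
\]
The recourse functions satisfy $\Q_{T+1}=0$ and $\Q_t=\B_t\Q_{t+1}$, and $v^*=\Q_1(x_0)$. The function $\B_{tj}0$ is convex and finite on $\cX_{t-1}^{3r}$, hence bounded on $\cX_{t-1}^{2r}$. Let $F>0$ be a common bound, so that $0\le\Q_t\le(T-t+1)F$ on $\cX_{t-1}^{2r}$. Let $D>0$ bound the diameters of the sets $\cX_t$.

\begin{lemma}\label{lem:basic}
There are constants $\kappa,\ell\ge0$ and $L>0$ such that, for all $t$ and $j$:
\begin{itemize}
\item[(P1)] If $z,z'\in\cX_{t-1}^r$ and $\varphi_{tj}(z,x)<\infty$, there is $x'\in\cX_t$ with
\[
\|x'-x\|\le\kappa\|z'-z\|,\qquad \varphi_{tj}(z',x')\le\varphi_{tj}(z,x)+\ell\|z'-z\|.
\]
\item[(P2)] If $h$ is \emph{admissible}, that is, convex and $L$-Lipschitz on $\cX_t$ with $0\le h\le\Q_{t+1}$ there, then $\B_{tj}h$ is convex and $L$-Lipschitz on $\cX_{t-1}^r$.
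\end{itemize}
One may take $\kappa=D/r$, $\ell=F/r$, and any $L\ge TF/r$.
\end{lemma}

\begin{proof}
Let $d=\|z'-z\|>0$ and $z''=z'+r(z'-z)/d\in\cX_{t-1}^{2r}$. Then $z'=(1-\gamma)z+\gamma z''$ with $\gamma=d/(d+r)\le d/r$. For (P1), take $x'=(1-\gamma)x+\gamma y$, where $y$ minimizes $\varphi_{tj}(z'',\cdot)$, and use convexity. For (P2), the function $\B_{tj}h$ is convex with values in $[0,TF]$ on $\cX_{t-1}^{2r}$, so $\B_{tj}h(z')\le\B_{tj}h(z)+\gamma TF$.
\end{proof}

From now on, $\kappa,\ell,L$ are any constants satisfying (P1) and (P2), and
\[
G=\ell+(2+\kappa)L.
\]
We call $x'$ in (P1) a \emph{transport} of $x$ from $z$ to $z'$. The constraints are \emph{nonexpansive} if $\kappa\le1$ can be used. By (P2), each $\B_t$ preserves admissibility, so the recourse functions are admissible.

\subsection{Algorithm}

We recall the method of \cite{GLT}, writing $\varphi_t^k$ for the function $\varphi_{tj}$ with $\xi_{tj}=\xi_t^k$.

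\medskip
\noindent\textbf{SDDP-REG.}
\begin{itemize}
\item[Step 1)] \textbf{Initialization.} Take admissible models $\Q_2^0,\ldots,\Q_T^0$ that are convex and $L$-Lipschitz on the whole space, for instance zero. The model $\Q_{T+1}^k$ is always zero. Start with $k=1$.
\item[Step 2)] \textbf{Forward pass.} From $x_0^k=x_0$, for $t=1,\ldots,T$, draw $\xi_t^k$, choose a prox-center $x_t^{P,k}\in\cX_t$, and let $x_t^k$ minimize
\begin{equation}\label{eq:fwd}
x\mapsto\varphi_t^k(x_{t-1}^k,x)+\Q_{t+1}^{k-1}(x)+\lambda_{t,k}\|x-x_t^{P,k}\|^2.
\end{equation}
The penalties $\lambda_{t,k}\ge0$ are deterministic, and $\lambda_{T,k}=0$.
\item[Step 3)] \textbf{Backward pass.} For $t=T,\ldots,2$, compute the value $\theta_t^k$ and a subgradient $\beta_t^k$ of $\B_t\Q_{t+1}^k$ at $x_{t-1}^k$, and set
\[
\Q_t^k=\max\{\Q_t^{k-1},\ \theta_t^k+\langle\beta_t^k,\cdot-x_{t-1}^k\rangle\}.
\]
\item[Step 4)] Increase $k$ by one and repeat from Step 2).
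\end{itemize}

SDDP is the case of zero penalties. Any convex Lipschitz minorants of the recourse functions fit Step 1) after shifting the costs and enlarging $L$. The lower bound after iteration $k$ is $\lb^k=\B_1\Q_2^k(x_0)$.

Prox-centers, minimizers, and subgradients are selected as functions of the samples drawn so far. The first $k-1$ iterations thus determine a feasible policy $x^k$, and iteration $k$ evaluates it along $\xi^k$. We write $\E_k$ for the conditional expectation given these $k-1$ iterations, and $\phi_t^k=\varphi_t^k(x_{t-1}^k,x_t^k)$. Hence $\J(x^k)=\E_k\sum_t\phi_t^k$.

By (P2) and induction, $\|\beta_t^k\|\le L$, and the models $\Q_t^k$ are admissible, $L$-Lipschitz on the whole space, and nondecreasing in $k$. They converge uniformly on $\cX_{t-1}$ to admissible functions $\Q_t^\infty$, by Dini's theorem. Therefore, on every sample path,
\[
\delta_k:=\max_{2\le t\le T}\ \max_{\cX_{t-1}}\,(\Q_t^\infty-\Q_t^{k-1})\downarrow0.
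\]

If the initial models are zero, then $\Q_t^k\le\B_t\Q_{t+1}^k$ on $\cX_{t-1}$, because every cut satisfies this inequality. It follows that $\lb^k\le\B_1\cdots\B_t\Q_{t+1}^k(x_0)$. Evaluating an optimal policy $x^*$ in this truncated problem gives
\begin{equation}\label{eq:along}
\E\big[(\Q_{t+1}-\Q_{t+1}^k)(x_t^*)\big]\le v^*-\lb^k,
\end{equation}
where the expectation is over $\xi_{[t]}$ with the models fixed. So convergence of the lower bounds makes the models asymptotically exact along every optimal policy.

\begin{lemma}\label{lem:gap}
Let $\gamma_t^k=(\Q_{t+1}^k-\Q_{t+1}^{k-1})(x_t^k)$. For $0\le\tau<T$,
\[
\E_k\Big[\sum_{t>\tau}\phi_t^k-\B_{\tau+1}\Q_{\tau+2}^{k-1}(x_\tau^k)\Big]\le\sum_{t=\tau+1}^{T-1}\big(D^2\lambda_{t,k}+\E_k\gamma_t^k\big).
\]
\end{lemma}

\begin{proof}
Since $x_t^k$ minimizes \eqref{eq:fwd} and $\xi_t^k$ is independent of the earlier samples,
\[
\E_k[\phi_t^k+\Q_{t+1}^{k-1}(x_t^k)]\le\E_k[\B_t\Q_{t+1}^{k-1}(x_{t-1}^k)]+D^2\lambda_{t,k}.
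\]
For $t\ge\tau+2$, we have $\B_t\Q_{t+1}^{k-1}(x_{t-1}^k)\le\theta_t^k\le\Q_t^{k-1}(x_{t-1}^k)+\gamma_{t-1}^k$. Summing over $t>\tau$ gives the claim.
\end{proof}

\section{Convergence analysis of SDDP-REG}\label{sec:conv}

We say that SDDP-REG \emph{converges} if $\lb^k\to v^*$ almost surely. The two prox-centers tested in \cite{GLT} are
\[
\text{PREV: }\ x_t^{P,k}=x_t^{k-1},\qquad\qquad\text{AVG: }\ x_t^{P,k}=\frac1{k-1}\sum_{i<k}x_t^i.
\]
As in those tests, we use them with $\lambda_{t,1}=0$ and $\lambda_{t,k}=\lambda_k>0$ for $t<T$, $k\ge2$. The \emph{weight} of an interval is $w(I)=\sum_{k\in I}1/\lambda_k$. Consider the condition:
\begin{itemize}
\item[(C)] For every $R>0$ there are pairwise disjoint intervals $I_1,I_2,\ldots$ with $w(I_i)\ge R$ for all $i$ and $\sum_i2^{-|I_i|}=\infty$.
\end{itemize}

\begin{theorem}[Sharp conditions on the penalties]\label{thm:conv}
Below, ``every problem'' means every problem satisfying (H1)--(H3).
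\begin{itemize}
\item[(i)] For arbitrary prox-centers, SDDP-REG converges if $\liminf_k\sum_t\lambda_{t,k}=0$. Almost surely, along any subsequence on which the penalties tend to zero, $\J(x^k)\to v^*$ and all accumulation points of $x^k$ are optimal.
\item[(ii)] With PREV, it converges on every problem if and only if (C) holds.
\item[(iii)] With PREV, it converges on every deterministic problem if and only if $\sum_k1/\lambda_k=\infty$.
\item[(iv)] With AVG, it converges on every problem if and only if $\liminf_k\lambda_k=0$.
\item[(v)] With either center, all accumulation points of $(x^k)$ are almost surely optimal on every problem if and only if $\lambda_k\to0$.
\end{itemize}
\end{theorem}

Part (i) contains the conclusions of \cite{GLT} on optimal values and policies. It is a short consequence of the known gap identity; the substance of the theorem is in (ii) and (iii).

The idea behind (ii) is that random sampling occasionally repeats a scenario many times. During the repetitions, the forward passes act as proximal point iterations and move away from the old prox-centers. The longest repetitions among $k$ samples have length of order $\log k$, which explains Corollary \ref{cor:log} below. The condition in (iii) is the classical one for the proximal point method \cite{BL}, and (C) resembles Hajek's condition for simulated annealing \cite{Haj}.

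\begin{proof}[Proof of Theorem \ref{thm:conv}]
\emph{Part (i).} Lemma \ref{lem:gap} with $\tau=0$, and $\gamma_t^k\le\delta_k$, give
\[
\J(x^k)-\lb^{k-1}\le D^2\sum_t\lambda_{t,k}+T\,\E_k\delta_k.
\]
The sequence $\E_k\delta_k$ is a nonnegative supermartingale whose mean tends to zero, so it tends to zero almost surely. Now use $\lb^{k-1}\le v^*\le\J(x^k)$, the monotonicity of $\lb^k$, and the lower semicontinuity of the $\varphi_{tj}$.

\emph{Sufficiency.} For (iv) and (v) it follows from (i). For (ii) and (iii) it is proved in the Appendix.

\emph{Necessity.} One family of examples serves for all four statements. Let $T=3$, $\cX_1=\cX_3=\{0\}$, $\cX_2=[0,1]$, and, for a parameter $c>0$,
\[
f_1=0,\qquad f_2=cx_2,\qquad g_2=x_2-\xi_2,\qquad f_3=2c(1-x_2)^2.
\]
The initial models are zero. For (iii), let $\xi_2\equiv1$. In the other cases, let $\xi_2$ be uniform on $\{0,1\}$. When $\xi_2=1$, the unique optimal decision is $x_2=3/4$.

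We have $x_2^1=0$. The slopes of $cx+\Q_3^{k-1}(x)$ are at least $-3c$, so
\begin{equation}\label{eq:slow}
x_2^k\le\xi_2^k\Big(x_2^{P,k}+\frac{3c}{2\lambda_k}\Big),\qquad k\ge2.
\end{equation}
The cut for $\Q_3$ at $x_2^k$ is $2c[(1-x)^2-(x-x_2^k)^2]$. If $x_2^k\le1/4$ for all $k$, then $\Q_3^k(3/4)=0$ for all $k$, while $\Q_3(3/4)=c/8$. By \eqref{eq:along}, $v^*-\lb^k\ge c/16$ for all $k$. For (ii)--(iv), it thus suffices to keep all $x_2^k$ below $1/4$ with positive probability.

With PREV, this happens by \eqref{eq:slow} if $c=1/(6R')$ and every interval on which $\xi_2^k=1$ has weight at most $R'$. This settles the case $\sum_k1/\lambda_k<\infty$ in both (ii) and (iii).

Suppose now that the series diverges and that (C) fails for some $R$. Then $1/\lambda_k\ge R$ for only finitely many $k$, so $\bar\eta=\sup_k1/\lambda_k<\infty$. Split $\{2,3,\ldots\}$ into consecutive intervals $I_i$ with weights in $[R,R+\bar\eta]$. As (C) fails, $\sum_i2^{-|I_i|}<\infty$. With probability $\prod_i(1-2^{-|I_i|})>0$, every $I_i$ contains a sample $\xi_2^k=0$. We can then take $R'=2(R+\bar\eta)$, which proves necessity in (ii).

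For (iv), let $\lambda_k\ge a>0$ for all $k\ge2$, and take $c=a/18$. With positive probability, at most $2k/3$ of the first $k$ samples equal one, for every $k$. On this event, \eqref{eq:slow} gives by induction $x_2^k\le\frac23\cdot\frac14+\frac1{12}=\frac14$.

For (v), let $\lambda_k\ge a>0$ along a subsequence, and again take $c=a/18$. On this subsequence, the decision of $x^k$ at the node $\xi_2=1$ is at most $x_2^{P,k}+1/12$. With PREV, almost surely $x_2^{P,k}=0$ for infinitely many of these $k$. With AVG, $\limsup_kx_2^{P,k}\le1/2$ almost surely. In both cases some accumulation point is not optimal.
\end{proof}

\begin{corollary}\label{cor:log}
Let $(\lambda_k)$ be nondecreasing. With PREV, SDDP-REG converges on every problem if and only if $\liminf_k\lambda_k/\log k=0$.
\end{corollary}

\begin{proof}
Suppose the lower limit is zero, and fix $R$. For infinitely many $K$, we have $\lambda_K\le(\log K)/(2R)$. For such $K$, the range $(K/2,K]$ contains $\lfloor K/(2l)\rfloor$ disjoint intervals of length $l=\lceil\frac12\log K\rceil$, each of weight at least $R$. Their contribution $\lfloor K/(2l)\rfloor2^{-l}$ tends to infinity with $K$. Choosing disjoint ranges gives (C).

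Conversely, suppose $\lambda_k\ge a\log k$ for large $k$, with $a>0$. An interval of weight at least $4/a$ starting at a large $k$ has $|I|\ge4\log k$, so $2^{-|I|}\le k^{-2}$. Hence (C) fails.
\end{proof}

\section{SDDP-REG with corrected prox-centers}\label{sec:rate}

By Theorem \ref{thm:conv}(v), PREV and AVG cannot guarantee optimal policies without vanishing penalties. We now choose prox-centers that give good policies, and a rate, with large penalties.

\subsection{Algorithm}

Consider the forward subproblem \eqref{eq:fwd}, and drop the index $k$ from its data. Its optimal value is a convex function of the incoming state, finite near $x_{t-1}$, so it has a subgradient $a_t$ there. The last two terms of \eqref{eq:fwd} are finite everywhere. The sum rule therefore gives $s_t\in\partial\Q_{t+1}^{k-1}(x_t)$ such that
\begin{equation}\label{eq:kkt}
(a_t,q_t)\in\partial\varphi_t^k(x_{t-1},x_t),\qquad q_t=2\lambda_t(x_t^P-x_t)-s_t.
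\end{equation}
In practice, $a_t$ comes from the multiplier of the constraint that fixes the incoming state, and $s_t$ from the multipliers of the cuts. Thus $s_t$ is the marginal cost of $x_t$ predicted by the model, and $a_{t+1}$ is the one observed at the next stage. We shift the prox-center by their difference.

With the convention $0^0=1$, define
\[
N_s=\sum_{t=1}^sM^{t-1}\kappa^{2(s-t)},\qquad \Gamma_\tau=\sum_{s=1}^\tau\sqrt{N_s}.
\]

\noindent\textbf{SDDP-REG-CORR.} The inputs are $\bar\tau\in\{1,\ldots,T-1\}$ and positive integers $K_1,\ldots,K_{\bar\tau}$.
\begin{itemize}
\item[Step 1)] \textbf{Initialization.} Initialize the models as in SDDP-REG. Each node $m$ of a stage $t\le\bar\tau$ has a center $c_m$, initially a default point of $\cX_t$. Set $\tau=\bar\tau$.
\item[Step 2)] \textbf{Penalties.} Set $\lambda_t=0$ for $t>\tau$ and, for $t=\tau,\ldots,1$,
\[
\mu_t=\frac G{2D}\sqrt{\frac{K_\tau}{N_t}},\qquad \lambda_t=\mu_t+\kappa^2\lambda_{t+1}.
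\]
\item[Step 3)] \textbf{Phase $\tau$.} Perform $K_\tau$ iterations of SDDP-REG with these penalties. At a stage $t\le\tau$, the prox-center is $c_{m_t}$, where $m_t$ is the sampled node. After each backward pass, redefine $a_{\tau+1}$ as $\beta_{\tau+1}^k$ and update
\begin{equation}\label{eq:center}
c_{m_t}\leftarrow\Pi_{\cX_t}\Big(x_t^k+\frac{s_t-a_{t+1}}{2\lambda_t}\Big),\qquad t=1,\ldots,\tau.
\end{equation}
\item[Step 4)] If $\tau>1$, decrease $\tau$ by one, keep all cuts, and return to Step 2). Otherwise output the current lower bound $\lb$ and the policy $\hat x=x^k$, where $k$ is drawn uniformly from the first phase.
\end{itemize}

This is an instance of SDDP-REG. Only the centers of visited nodes are stored, so an iteration adds fewer than $T$ vectors and fewer than $T$ projections. The scenario tree is never built.

\subsection{Complexity analysis}

Let $\nu_t(\rho)$ be the least cardinality of a $\rho$-net of $\cX_t$.

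\begin{theorem}[Complexity of SDDP-REG-CORR]\label{thm:rate}
The policy $\hat x$ is feasible, $\lb\le v^*\le\J(\hat x)$, and, for every $\rho>0$,
\[
\E[\J(\hat x)-\lb]\le2GD\sum_{\tau=1}^{\bar\tau}\frac{\Gamma_\tau}{\sqrt{K_\tau}}+\sum_{t=\bar\tau+1}^{T-1}\Big(\frac{TF\,\nu_t(\rho)}{K_{\bar\tau}}+2L\rho\Big).
\]
\end{theorem}

For $\bar\tau=T-1$, the second sum is empty and the bound is dimension-free. For smaller $\bar\tau$, the dimensions of the first $\bar\tau$ stages play no role, nor does the number of nodes of the later stages. These later stages contribute the covering terms of \cite{Lec}.

The proof rests on the following estimate for one phase. Let $k_\tau$ be the last iteration of phase $\tau$, and set
\[
U_\tau=\frac1{K_\tau}\sum_{k\text{ in phase }\tau}\E\Big[\sum_{t\le\tau}\phi_t^k+\theta_{\tau+1}^k\Big],\qquad V_\tau=\B_1\cdots\B_\tau\Q_{\tau+1}^{k_\tau}(x_0).
\]

\begin{lemma}\label{lem:phase}
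For every phase $\tau$, we have $U_\tau\le\E V_\tau+2GD\,\Gamma_\tau/\sqrt{K_\tau}$.
\end{lemma}

\begin{proof}
Write $K=K_\tau$ and $h=\Q_{\tau+1}^{k_\tau}$. Let $u=(u_m)$ be the optimal policy, obtained by dynamic programming, of the problem with stages $1,\ldots,\tau$ and terminal cost $h$. For a node $m$ with cost function $\varphi_m$ and parent $m^-$, set $Z_m=\varphi_m(u_{m^-},u_m)$, and add $h(u_m)$ if $m$ belongs to stage $\tau$. Here the decision at the root is $x_0$. If $P_m$ is the probability of $m$, then $V_\tau=\sum_mP_mZ_m$. The policy $u$ depends on all the samples of the phase, so we first argue pathwise.

\emph{One iteration.} Fix $k$ in the phase. Write $x_t=x_t^k$, $u_t=u_{m_t}$, and $c_t=c_{m_t}$. Let $\tilde c_t$ be the point projected in \eqref{eq:center}, and $c_t^+$ its projection. The cut computed at $x_\tau$ lies below $h$. Together with \eqref{eq:kkt} and $x_0=u_0$, this gives
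\[
\sum_{t\le\tau}\phi_t^k+\theta_{\tau+1}^k-\sum_{t\le\tau}Z_{m_t}\le\sum_{t\le\tau}\langle q_t+a_{t+1},x_t-u_t\rangle.
\]
Since $q_t+a_{t+1}=2\lambda_t(c_t-\tilde c_t)$, the $t$-th term on the right equals
\[
\lambda_t\big(\|c_t-u_t\|^2-\|\tilde c_t-u_t\|^2\big)+\frac{\|s_t-a_{t+1}\|^2}{4\lambda_t}-\lambda_td_t^2,\qquad d_t=\|x_t-c_t\|.
\]

To bound $a_t$ for $t\le\tau$, suppose it is nonzero and transport $x_t$ from $x_{t-1}$ to $x_{t-1}+ra_t/\|a_t\|$. The subgradient inequality \eqref{eq:kkt} yields $\ell r\ge r\|a_t\|-\kappa r\|q_t\|$. Hence $\|a_t\|\le\ell+\kappa L+2\kappa\lambda_td_t$. For $t<\tau$, the Cauchy--Schwarz inequality then gives
\[
\frac{\|s_t-a_{t+1}\|^2}{4\lambda_t}\le\frac{(G+2\kappa\lambda_{t+1}d_{t+1})^2}{4(\mu_t+\kappa^2\lambda_{t+1})}\le\frac{G^2}{4\mu_t}+\lambda_{t+1}d_{t+1}^2.
\]
For $t=\tau$, the left side is at most $(2L)^2/(4\mu_\tau)\le G^2/(4\mu_\tau)$. In the sum over $t$, each term $\lambda_{t+1}d_{t+1}^2$ is canceled by the next stage. Since $\|c_t^+-u_t\|\le\|\tilde c_t-u_t\|$, we obtain
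\begin{equation}\label{eq:oneit}
\sum_{t\le\tau}\phi_t^k+\theta_{\tau+1}^k-\sum_{t\le\tau}Z_{m_t}\le\sum_{t\le\tau}\Big[\lambda_t\big(\|c_t-u_t\|^2-\|c_t^+-u_t\|^2\big)+\frac{G^2}{4\mu_t}\Big].
\end{equation}

\emph{One phase.} Sum \eqref{eq:oneit} over the $K$ iterations. The squared distances telescope at each node, so their total is at most
\[
D^2\sum_{t\le\tau}M^{t-1}\lambda_t=D^2\sum_{t\le\tau}M^{t-1}\sum_{s=t}^\tau\kappa^{2(s-t)}\mu_s=D^2\sum_{s\le\tau}\mu_sN_s.
\]
By the choice of $\mu_s$, we have $D^2\mu_sN_s+KG^2/(4\mu_s)=GD\sqrt{KN_s}$. If $\hat P_m$ is the fraction of the $K$ iterations that visit $m$, it follows that
\begin{equation}\label{eq:emp}
U_\tau\le\E V_\tau+\frac{GD\,\Gamma_\tau}{\sqrt K}+\E\sum_m(\hat P_m-P_m)Z_m.
\end{equation}

\emph{Sampling error.} For a node $m$ of stage $t$, let $\underline\varphi_m$ be the minimum of $\varphi_m$ on $\cX_{t-1}\times\cX_t$. It is deterministic and $\E\hat P_m=P_m$, so we may replace $Z_m$ by $Z_m-\underline\varphi_m$ in \eqref{eq:emp}. By (P1), $\min\varphi_m(u_{m^-},\cdot)\le\underline\varphi_m+\ell D$. The point $u_m$ minimizes $\varphi_m(u_{m^-},\cdot)$ plus an admissible function. Hence
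\[
0\le\varphi_m(u_{m^-},u_m)-\underline\varphi_m\le(\ell+L)D.
\]
Also, $h$ varies by at most $LD$. Within one stage, the numbers $Z_m-\underline\varphi_m$ therefore differ by at most $GD$, and the numbers $\hat P_m-P_m$ sum to zero. The contribution of stage $t$ to the last term of \eqref{eq:emp} is thus at most
\[
GD\sum_{m\text{ in stage }t}\E|\hat P_m-P_m|\le GD\sum_{m\text{ in stage }t}\sqrt{P_m/K}\le GD\sqrt{M^{t-1}/K}.
\]
Since $M^{t-1}\le N_t$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $k$ belong to a phase $\tau<\bar\tau$. Phase $\tau+1$ is then complete, so
\[
\theta_{\tau+1}^k\ge\B_{\tau+1}\Q_{\tau+2}^{k_{\tau+1}}(x_\tau^k).
\]
Given the earlier iterations, $x^k$ is a feasible policy and $\Q_{\tau+2}^{k_{\tau+1}}$ is fixed. Therefore $\E_k[\sum_{t\le\tau}\phi_t^k+\theta_{\tau+1}^k]\ge V_{\tau+1}$, and $\E V_{\tau+1}\le U_\tau$. We alternate this inequality with Lemma \ref{lem:phase}. As $V_1=\lb$, we get
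\[
U_{\bar\tau}\le\E\lb+2GD\sum_{\tau\le\bar\tau}\Gamma_\tau/\sqrt{K_\tau}.
\]
In the first phase, the stages $t>\bar\tau$ have no penalty. Lemma \ref{lem:gap} and the inequality $\B_{\bar\tau+1}\Q_{\bar\tau+2}^{k-1}(x_{\bar\tau}^k)\le\theta_{\bar\tau+1}^k$ give
\[
\E\J(\hat x)\le U_{\bar\tau}+\sum_{t=\bar\tau+1}^{T-1}\frac1{K_{\bar\tau}}\sum_{k\le K_{\bar\tau}}\E\gamma_t^k.
\]
Finally, we argue as in \cite{Lec}. If $Y$ is a $\rho$-net of $\cX_t$, then
\[
\gamma_t^k\le2L\rho+\sum_{y\in Y}(\Q_{t+1}^k-\Q_{t+1}^{k-1})(y).
\]
Summed over $k$, the last term is at most $TF|Y|$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $\bar\tau=T-1$, $\Sigma=\sum_{\tau<T}\Gamma_\tau^{2/3}$, and $K_\tau=\lceil(2GD\Sigma/\varepsilon)^2\,\Gamma_\tau^{2/3}\rceil$. Then $\E[\J(\hat x)-\lb]\le\varepsilon$ after at most
\[
T+4\Sigma^3(GD/\varepsilon)^2
\]
iterations. Moreover:
\begin{itemize}
\item[(a)] $\Sigma^3\le T^6\max\{M,\kappa^2\}^{T-2}$ in all cases;
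\item[(b)] $\Sigma^3\le5^5M^{T-2}$ if $M\ge2$ and $\kappa^2\le M/2$;
\item[(c)] $\Sigma^3\le T^5$ if $M=1$ and $\kappa=0$.
\end{itemize}
\end{corollary}

\begin{proof}
The first claim follows by substitution in Theorem \ref{thm:rate}. For (a), use $N_s\le s\max\{M,\kappa^2\}^{s-1}$. For (b), $N_s\le2M^{s-1}$ gives $\Gamma_\tau\le5M^{(\tau-1)/2}$, and then $\Sigma\le5^{5/3}M^{(T-2)/3}$. For (c), $\Gamma_\tau=\tau$.
\end{proof}

\begin{remark}[Almost sure convergence]
Run the method successively with $\varepsilon=2^{-1},2^{-2},\ldots$, keeping the cuts. The expected gaps are summable. So almost surely the lower bounds tend to $v^*$, and all accumulation points of the output policies are optimal. For a fixed problem, $\E[v^*-\lb^k]=O(k^{-1/2})$, although the penalties in use grow like $\sqrt k$.
\end{remark}

\begin{remark}[Removing $\kappa$]
Following Zhang and Sun \cite{ZS}, replace $\varphi_{tj}$ by
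\[
\tilde\varphi_{tj}(z,x)=\min_{z'\in\cX_{t-1}}\{\varphi_{tj}(z',x)+L\|z-z'\|\}.
\]
By (P2), this does not change $\B_{tj}h$ on $\cX_{t-1}$ for admissible $h$. The recourse functions and the first stage are therefore unchanged. The new costs are convex and lower semicontinuous, and they satisfy (P1) and (P2) with $\kappa=0$, $\ell=L$, and $G=3L$. Hence (b) or (c) applies to the reformulation of every problem. It yields a valid lower bound and a feasible first-stage decision for the original problem, both $\varepsilon$-accurate in expectation. The later decisions of $\hat x$ may then violate the original constraints.
\end{remark}

\begin{remark}[The problems of \cite{BGLM}]
These consist in minimizing a convex function $\sum_tE_t(x_t)$ over $\prod_t\cX_t$ subject to $A_tx_t+B_tx_{t-1}=b_t$. No recourse assumption is made, but a Lagrange multiplier $p^*$ exists. Move the constraints into the costs as $(\|p^*\|+1)\|A_tx_t+B_tx_{t-1}-b_t\|$. The optimal value is unchanged, and an $\varepsilon$-optimal point has objective error and total constraint violation at most $\varepsilon$. The penalized problem has $\kappa=0$ and $\ell=L=(\|p^*\|+1)\max_t\|B_t\|$. By (c), the best iterate of the first phase is such a point, and $\lb$ certifies it after $O(T+T^5(LD/\varepsilon)^2)$ iterations. The exponent of $1/\varepsilon$ in \cite{BGLM} is $4(2^{T-1}-1)$.
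\end{remark}

\section{Lower bounds}\label{sec:lb}

In this section the initial models are zero. The first result adapts the classical maximum-of-coordinates example \cite[Section 3.2]{Nes} to a scenario tree.

\begin{proposition}\label{prop:lb}
Let $T\ge2$, $M\ge1$, and $0<\varepsilon\le1/4$. There are a problem with $\kappa=1$, $\ell=L=3$, $D=5$, and a selection of subgradients in the backward pass, such that for every sequence of trial points,
\[
v^*-\lb^k\le\varepsilon\quad\Longrightarrow\quad k\ge\frac{3M^{T-2}}{16\,\varepsilon^2}.
\]
\end{proposition}

\begin{proof}
Let $N=M^{T-2}$ and $d=\lceil\varepsilon^{-2}\rceil$. Let $\xi_2,\ldots,\xi_{T-1}$ be uniform on $\{1,\ldots,M\}$. For $t<T$, the state contains a vector $z_t\in\R^{M^{t-1}}$ with $\|z_t\|\le1+t/T$. The constraints are $z_1=z_0$, where $z_0=1$, and $z_t=z_{t-1}\otimes\mathbf e_{\xi_t}$ for $2\le t<T$. At stage $T-1$, the state also contains a free vector $y$ in the unit ball of $\R^d$. We take $\cX_T=\{0\}$. All costs vanish except
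\[
f_T=\max\Big\{0,\ \max_{m\le N,\ i\le d}\,(2z_{T-1}^m+y^i-1)\Big\},
\]
where superscripts denote coordinates. The maps $z\mapsto z\otimes\mathbf e_j$ are isometries and $f_T$ is $\sqrt5$-Lipschitz. So (H2) holds with $3r=1/T$, and (P1) and (P2) hold with the stated constants.

The vector $z_{T-1}$ is uniform on $\mathbf e_1,\ldots,\mathbf e_N$. At $\mathbf e_m$, the cost is $1+\max_iy^i$. Hence $v^*=1-d^{-1/2}$, and $y=-d^{-1/2}(1,\ldots,1)$ is optimal.

Let the backward pass return the gradient of an active affine piece of $f_T$. Each cut for $\Q_T$ is then one of these pieces. After $k$ iterations, let $S_m$ be the set of $i$ for which the piece $(m,i)$ has been generated, so that $\sum_m|S_m|\le k$. At $z_{T-1}=\mathbf e_m$, take $y^i=-(|S_m|+1)^{-1/2}$ for $i\in S_m$ and $y^i=0$ otherwise. The model $\Q_T^k$ is at most $1-(|S_m|+1)^{-1/2}$ at this point. Since $\lb^k\le\B_1\cdots\B_{T-1}\Q_T^k(x_0)$, Jensen's inequality gives
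\[
v^*-\lb^k\ge(1+k/N)^{-1/2}-d^{-1/2}.
\]
A gap of at most $\varepsilon$ thus forces $k/N\ge1/(4\varepsilon^2)-1\ge3/(16\varepsilon^2)$.
\end{proof}

For $M\ge2$, Corollary \ref{cor:rate}(b) applies to all problems with these constants. Their worst-case complexity, for the best choice of trial points, is therefore $\Theta(M^{T-2}\varepsilon^{-2})$, with constants independent of $M$, $T$, and the dimension.

That SDDP has no such bound is essentially known for Kelley's method \cite[Section 3.3]{Nes}. We include two short examples to complete the comparison.

\begin{proposition}\label{prop:sddp}
For every $n\ge2$, there are deterministic two-stage problems with $n_1=n$, $\kappa=0$, and $\ell=L=D=2$, on which SDDP has $v^*-\lb^k\ge1/4$:
\begin{itemize}
\item[(a)] for all $k<n$, whatever minimizers and subgradients are selected;
\item[(b)] for all $k\le e^{n/8}$, for some selection of minimizers.
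\end{itemize}
\end{proposition}

\begin{proof}
Take $\cX_2=\{0\}$, so that $\Q_2=f_2$ is a function of the first-stage decision $x$. In both examples $v^*\ge1/2$.

(a) Let $\cX_1$ be the unit simplex, $f_1=\sum_ii\,x^i/(4n^2)$, and $f_2=\max\{1/2,x^1,\ldots,x^n\}$. The only cut at $\mathbf e_i$ is the coordinate $x^i$. After the cuts at $\mathbf e_1,\ldots,\mathbf e_k$ with $k<n$, a total mass $\mu$ on the first $k$ coordinates costs at least $\mu/k$ in the model and saves at most $\mu/(4n)$ in $f_1$. The unique minimizer is therefore $\mathbf e_{k+1}$, and $\lb^k\le1/4$.

(b) Let $\cX_1=\mathbb B$, $f_1=0$, and $f_2=\max\{1/2,2\|x\|-1\}$. Take a maximal family of unit vectors $y_1,y_2,\ldots$ with pairwise inner products at most $1/2$. The caps $\{\langle y_i,\cdot\rangle>1/2\}$ cover the sphere and have normalized measure at most $e^{-n/8}$. So the family has at least $e^{n/8}$ members. The cut at $y_i$ is $2\langle y_i,x\rangle-1$, which is nonpositive at the other $y_j$ and at $0$. SDDP may thus visit the $y_i$ in turn, with $\lb^k=0$ throughout.
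\end{proof}

On both examples, SDDP-REG-CORR reaches any fixed accuracy in a number of iterations independent of $n$.

\section{Conclusion}

Vanishing penalties are not needed for the lower bounds of SDDP-REG to converge, and Theorem \ref{thm:conv} says exactly how large they may be for the usual prox-centers. With corrected prox-centers, large penalties give the optimal dimension-free complexity, which SDDP does not have.

The comparison with SDDP is in the worst case, and we have run no numerical tests. For small dimension and a long horizon, the covering bounds remain better than $M^{T-2}\varepsilon^{-2}$. Theorem \ref{thm:rate} combines the two regimes, but only by splitting the horizon at a chosen stage. Our penalties also use the constants $\kappa$, $G$, and $D$. It would be useful to have a rule that finds the split and these constants by itself.

\appendix
\renewcommand{\thesection}{A}
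\setcounter{theorem}{0}
\section*{Appendix}

\noindent\textbf{Proof of sufficiency in Theorem \ref{thm:conv}(ii) and (iii).}
Put $\eta_k=1/\lambda_k$. If $(\eta_k)$ is unbounded, part (i) applies. So assume $\eta_k\le\bar\eta$, and set $\omega=1+\bar\eta$. In both cases $\sum_k\eta_k=\infty$.

An interval is a \emph{$t$-run} if $\xi_{[t]}^k$ is constant on it; every interval is a $0$-run. On a $t$-run with $1\le t<T$ and $\xi_t^k=\xi_{tj}$, we write
\begin{gather*}
\varphi=\varphi_{tj},\qquad z_k=x_{t-1}^k,\qquad y_k=x_t^k,\\
d_k=\|z_k-z_{k-1}\|,\qquad\sigma_k=\|y_k-y_{k-1}\|.
\end{gather*}
The optimality condition for \eqref{eq:fwd} gives, for every $u\in\cX_t$,
\begin{equation}\label{eq:prox}
\begin{split}
\eta_k\big[\varphi(z_k,y_k)+\Q_{t+1}^{k-1}(y_k)-\varphi(z_k,u)-\Q_{t+1}^{k-1}(u)\big]&\le2\langle y_{k-1}-y_k,y_k-u\rangle\\
&\le\|y_{k-1}-u\|^2-\|y_k-u\|^2.
\end{split}
\end{equation}

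We first bound the motion of the trial points during a run, and then show that they settle near a minimizer. The constants in these two lemmas do not depend on the sample path. For an interval $I$, let $I^{(t)}$ be the set of $k\in I$ whose predecessors in $I$ have total weight at least $t\omega$.

\begin{lemma}\label{lem:energy}
For $0\le t<T$ and $R>0$, there is $E_t(R)<\infty$ such that every $t$-run $I$ with $w(I)\le R$ satisfies
\[
\sum_{k\in I^{(t)}}\lambda_k\|x_t^k-x_t^{k-1}\|^2\le E_t(R).
\]
\end{lemma}

\begin{proof}
We use induction on $t$, with $E_0=0$. Let $t\ge1$ and $I^{(t)}\ne\emptyset$. The induction hypothesis and the Cauchy--Schwarz inequality give
\[
\sum_{k\in I^{(t-1)}}d_k\le V:=\sqrt{RE_{t-1}(R)}.
\]
The interval $P=I^{(t-1)}\setminus I^{(t)}$ has weight at least $\omega-\bar\eta=1$. At its first index, let $u_k$ minimize $\varphi(z_k,\cdot)$. At each later index of $P$, let $u_k$ be a transport of $u_{k-1}$ from $z_{k-1}$ to $z_k$. Then $\varphi(z_k,u_k)\le F+\ell V$, and the sequence $(u_k)$ has total variation at most $\kappa V$. Summing \eqref{eq:prox} over $P$ with $u=u_k$ gives
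\[
\sum_{k\in P}\eta_k\phi_t^k\le w(P)(F+\ell V+LD)+D^2+2D\kappa V.
\]
So some $i\in P$ has $\phi_t^i\le C:=F+\ell V+LD+D^2+2D\kappa V$.

For $k\in I$ with $k>i$, compare $y_k$ in \eqref{eq:fwd} with a transport of $y_{k-1}$ from $z_{k-1}$ to $z_k$. This yields
\[
\phi_t^k+\lambda_k\sigma_k^2\le\phi_t^{k-1}+(\ell+\kappa L)d_k+L\sigma_k+\kappa^2\lambda_kd_k^2.
\]
Use $L\sigma_k\le\frac12\lambda_k\sigma_k^2+\frac12L^2\eta_k$ and sum over these $k$. Since the costs are nonnegative, we can take
\[
E_t(R)=2C+2(\ell+\kappa L)V+2\kappa^2E_{t-1}(R)+L^2R.\qedhere
\]
\end{proof}

On a $t$-run, we measure suboptimality for the limiting model by
\[
e(z,x)=\varphi(z,x)+\Q_{t+1}^\infty(x)-\B_{tj}\Q_{t+1}^\infty(z)\ge0,\qquad e_k=e(z_k,y_k).
\]
In the next proof, the effect of the moving constraints is bounded by their displacement times the variation of the iterates. This device comes from the theory of the sweeping process \cite{Mor}.

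\begin{lemma}\label{lem:settle}
Let $1\le t<T$ and $S,\alpha>0$. There are $R,\rho>0$ with the following property. Let $I$ be a $t$-run with $w(I)\ge R$, $\delta_k\le\rho$ on $I$, and $\diam\{z_k:k\in I\}\le\rho$. Then $I$ contains an interval $I'$ with
\[
w(I')\ge S,\qquad \diam\{y_k:k\in I'\}\le\alpha,\qquad e_{\min I'}\le\alpha.
\]
\end{lemma}

\begin{proof}
Choose $R_0$ so large that $\alpha'=2D^2/R_0$ satisfies $\alpha'\le\alpha$ and $(S+\omega)\alpha'\le\alpha^2/8$. Set $R=R_0+S+(t+3)\omega$. After discarding a final part of $I$, we may assume $R\le w(I)\le R+\omega$. By Lemma \ref{lem:energy},
\[
\sum_{k\in I^{(t)}}\sigma_k\le V:=\sqrt{(R+\omega)E_t(R+\omega)}.
\]
Note that $V$ does not depend on $\rho$.

Take $i\in I$ and $u$ with $e(z_i,u)<\infty$. For $k\in I$, let $u_k$ be a transport of $u$ from $z_i$ to $z_k$. By (P1) and (P2), $\|u_k-u\|\le\kappa\rho$ and $e(z_k,u_k)\le e(z_i,u)+G\rho$. Apply the first inequality of \eqref{eq:prox} at $u_k$, and use $\Q_{t+1}^\infty-\rho\le\Q_{t+1}^{k-1}\le\Q_{t+1}^\infty$. We obtain
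\begin{equation}\label{eq:fejer}
\eta_k\big[e_k-e(z_i,u)-(G+1)\rho\big]\le\|y_{k-1}-u\|^2-\|y_k-u\|^2+2\kappa\rho\,\sigma_k.
\end{equation}

Let $P$ be the shortest initial part of $I^{(t)}$ with $w(P)\ge R_0$. The rest of $I^{(t)}$ has weight at least $S$. Choose $u$ with $e(z_i,u)=0$ for some $i\in I$, and sum \eqref{eq:fejer} over $P$. For small enough $\rho$,
\[
\min_{k\in P}e_k\le\frac{D^2+2\kappa\rho V}{R_0}+(G+1)\rho\le\alpha'.
\]

Now let $i\in P$ attain this minimum, and let $I'$ be the shortest interval starting at $i$ with $w(I')\ge S$. Then $I'\subset I^{(t)}$ and $w(I')\le S+\omega$. Take $u=y_i$ and sum \eqref{eq:fejer} from $i+1$ to $k\in I'$. For small enough $\rho$,
\[
\|y_k-y_i\|^2\le(S+\omega)\big(\alpha'+(G+1)\rho\big)+2\kappa\rho V\le\alpha^2/4.\qedhere
\]
\end{proof}

We next construct a finite pattern of samples that forces the lower bound to be accurate. Split $\{2,3,\ldots\}$, once and for all, into consecutive intervals with weights in $[1,\omega]$, called \emph{blocks}. For every integer $l\ge1$, an interval of weight at least $(l+2)\omega$ contains $l$ consecutive blocks.

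A \emph{$t$-word} $W$ is a nonempty finite sequence of realizations of $(\xi_t,\ldots,\xi_T)$, called letters. An interval \emph{spells} $W$ if it consists of $|W|$ consecutive blocks and $(\xi_t^k,\ldots,\xi_T^k)$ equals the $i$-th letter of $W$ throughout the $i$-th block, for each $i$.

Set $\Q_1^k(x_0)=\lb^k$ and $\Q_1^\infty(x_0)=\lim_k\lb^k$. The functions $\Delta_t=\Q_t-\Q_t^\infty$ are nonnegative and $2L$-Lipschitz on $\cX_{t-1}$. We prove the following statement for $t=T,\ldots,1$.

\begin{itemize}
\item[$\mathcal H(t)$:] For every $\alpha>0$, there are $\rho>0$ and a $t$-word $W$, neither depending on the sample path, with the following property. If a $(t-1)$-run $I$ spells $W$, if $\delta_k\le\rho$ on $I$, and if $\diam\{x_{t-1}^k:k\in I\}\le\rho$, then $\Delta_t(x_{t-1}^k)\le\alpha$ for all $k\in I$.
\end{itemize}

The cuts for $\Q_T$ are exact at the trial points, so $\mathcal H(T)$ holds with any word. Assume $\mathcal H(t+1)$, and let $\rho'$ and $W'$ be given by it for $\alpha/2$. We may assume $\rho'\le\alpha/(4+8L)$. Apply Lemma \ref{lem:settle} with $S=(2|W'|+2)\omega$ and with $\rho'$ in place of $\alpha$. It provides $R$ and $\rho$, and we may assume $\rho\le\rho'$. Form $W_j$ by repeating $W'$ a total of $\lceil R\rceil$ times and placing $\xi_{tj}$ in front of each letter. Let $W$ be the concatenation of the $W_j$ over all realizations $j$ of stage $t$.

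Let $I$ be as in $\mathcal H(t)$. The part of $I$ that spells $W_j$ is a $t$-run of weight at least $R$. Lemma \ref{lem:settle} gives an interval $I_j'$ inside it, whose first index we call $i_j$. This interval contains $2|W'|$ consecutive blocks, hence a $t$-run that spells $W'$. By $\mathcal H(t+1)$, we have $\Delta_{t+1}(y_k)\le\alpha/2$ on that run. Therefore $\Delta_{t+1}(y_{i_j})\le\alpha/2+2L\rho'$. Using $y_{i_j}$ as a feasible decision at $z_{i_j}$, we get
\[
(\B_{tj}\Q_{t+1}-\B_{tj}\Q_{t+1}^\infty)(z_{i_j})\le e_{i_j}+\Delta_{t+1}(y_{i_j})\le\alpha/2+(1+2L)\rho'.
\]
By (P2), the left side changes by at most $2L\rho$ when $z_{i_j}$ is replaced by any $z_k$ with $k\in I$. The backward pass also gives
\[
\Q_t^\infty(z_k)\ge\B_t\Q_{t+1}^k(z_k)\ge\B_t\Q_{t+1}^\infty(z_k)-\rho.
\]
Averaging over $j$, we conclude that $\Delta_t(z_k)\le\alpha/2+(2+4L)\rho'\le\alpha$. This proves $\mathcal H(t)$.

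For $t=1$, the incoming state is always $x_0$, and $\delta_k\to0$. So $\mathcal H(1)$ shows that $\lb^k\to v^*$ on every sample path on which each $1$-word is spelled by arbitrarily late intervals. A deterministic problem has only one letter, and this property is then automatic. This proves (iii).

For (ii), fix a $1$-word $W$ and an integer $l\ge1$ such that every scenario has probability at least $2^{-l}$. Apply (C) with $R=(l|W|+2)\omega$. Each $I_i$ contains $l$ disjoint groups of $|W|$ consecutive blocks. The shortest group has at most $|I_i|/l$ iterations, so it spells $W$ with probability at least $2^{-|I_i|}$. These events are independent by (H3), and their probabilities have infinite sum. By the Borel--Cantelli lemma, almost surely infinitely many of them occur. As there are countably many words, (ii) follows. \qed

\end{document}
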